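# Variance Reduction for Fredholm Kernels: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of Que, Belkin and Wang on Fredholm kernels. The theorem says that, under their noise assumption, the Gaussian Fredholm kernel estimates the kernel of the clean data with smaller variance than direct evaluation at the noisy points. We observe that one estimator is a weighted geometric mean of the other and a constant, so the variances can be compared without computing either of them. The same argument covers every convex loss and non-Gaussian noise on the labeled points.

## 1 Introduction

Data-dependent kernels are a standard way of bringing unlabeled data into a kernel method. The Fredholm kernels of Que, Belkin and Wang [9] do this by averaging a given kernel over the unlabeled points near each of its arguments. The main result of [9] (Theorem 4 there, Theorem 8 in the full version) shows that this averaging suppresses noise. For Gaussian data, the rescaled Fredholm kernel is an unbiased estimator of the Gaussian kernel of the clean points, and its variance is smaller than that of the rescaled kernel of the noisy points.

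The original proof starts from a closed form for the Fredholm kernel, stated without derivation. It then evaluates four Gaussian integrals, the first and second moments of both estimators, and compares two rational expressions in the parameters. We derive the closed form and replace all the remaining computation by one fact: a weighted geometric mean of two positive numbers lies between them.

The contributions are the following.

(1) We prove the theorem in full, including the strict inequality, without evaluating any moment of either estimator. The entire argument consists of the proofs of Proposition 1 and Theorem 3. The only outside fact it needs is that means and variances add when Gaussian densities are convolved.

(2) We show that the same argument gives a stronger statement. The noise on the labeled points need not be Gaussian or independent, the variance can be replaced by any convex loss, and the hypothesis on the noise level is necessary.

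**Related work.** Que and Belkin used Fredholm equations for density ratio estimation [7] and later studied related data-dependent kernels for RBF networks [8]. Generalization bounds for Fredholm learning are given in [3, 10]. We know of no proof of the variance theorem other than the one in [9], which is the closest work to ours. The formula in Proposition 1, and the observation that it gives a wider kernel in the noise directions, both appear in Appendix A.5 of [9]. Our derivation of the formula is the usual one for kernel means of Gaussians (see, e.g., [4, Lemma C.3]).

Another related line of work concerns powers of a positive random variable. It is classical that a power below one reduces dispersion relative to the mean [6, 2], and our comparison is a form of the single-crossing argument of [5]. The non-strict variance inequality is also derived from Hölder's inequality within the proof of [1, Theorem 2.1]. Our contribution is the reduction of the theorem to this principle. None of these results is assumed below.

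## 2 Fredholm Kernels

Let $p$ be the density of the unlabeled data on $\mathbb{R}^D$, let $k>0$ be the "outer" kernel and let $k_{\mathcal H}$ be the "inner" kernel. Each point $x$ determines a probability density

$$q_x(u)=\frac{k(x,u)\,p(u)}{\int k(x,w)\,p(w)\,dw}.$$

The *normalized Fredholm kernel* [9, Eqn 7] is

$$k_F(x,z)=\iint k_{\mathcal H}(u,v)\,q_x(u)\,q_z(v)\,du\,dv=\mathbb{E}\,k_{\mathcal H}(U,V), \tag{1}$$

where $U\sim q_x$ and $V\sim q_z$ are independent. In any dimension, we write $g_s(w)=\exp\left(-\frac{\|w\|^2}{2s}\right)$ for the Gaussian of width $s>0$.

**Proposition 1.** *Let $p=N(0,\mathrm{diag}(s_1,\dots,s_D))$ with all $s_i>0$, and let $k(u,v)=k_{\mathcal H}(u,v)=g_t(u-v)$. There is a constant $C>0$ such that for all $x,z$,*

$$k_F(x,z)=C\prod_{i=1}^D g_{\rho(s_i)}(x_i-z_i),\qquad\text{where}\quad \rho(s)=t\left(1+\frac ts\right)\left(3+\frac ts\right).$$

*Proof.* All the functions in Eqn 1 are products over the coordinates, so we may take $D=1$ and $p=N(0,s)$. Put $a=s/(s+t)$. As a function of $u$,

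$$q_x(u)\propto g_t(x-u)\,g_s(u)\propto\exp\left(\frac{xu}{t}-\frac{u^2}{2at}\right),\qquad\text{so}\quad q_x=N(ax,\,at). \tag{2}$$

Hence $U-V\sim N(a(x-z),\,2at)$. The number $\mathbb{E}\,g_t(U-V)$ is $\sqrt{2\pi t}$ times the convolution of this density with the $N(0,t)$ density, evaluated at $0$. That convolution is the $N(a(x-z),\,(1+2a)t)$ density, so

$$k_F(x,z)=\frac{1}{\sqrt{1+2a}}\exp\left(-\frac{a^2(x-z)^2}{2(1+2a)t}\right).$$

The width of this Gaussian in $x-z$ is $t\cdot\frac1a\left(2+\frac1a\right)=\rho(s)$. $\square$

## 3 The Noise Assumption

The noise assumption of [9] treats the directions in which the unlabeled data have low variance as noise. It is modeled as follows.

**Problem setup.** Fix $1\le d<D$ and $\lambda,\sigma>0$. The first $d$ coordinates span the signal subspace and the other $D-d$ span the noise subspace. The unlabeled data have distribution

$$p=N\big(0,\mathrm{diag}(\lambda^2I_d,\ \sigma^2I_{D-d})\big).$$

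Two clean points $\bar x,\bar z$ in the signal subspace are observed as

$$x_e=\bar x+\varepsilon_x,\qquad z_e=\bar z+\varepsilon_z,$$

where $\varepsilon_x,\varepsilon_z$ are independent $N(0,\sigma^2I_{D-d})$ vectors in the noise subspace. Given a target kernel $k^{\rm target}_{\mathcal H}$, the task is to estimate $k^{\rm target}_{\mathcal H}(\bar x,\bar z)$ from $x_e$ and $z_e$.

**Note.** As in [9], expectations and variances are taken over the noise, with $\bar x$ and $\bar z$ fixed. The conditions $d<D$ and $\sigma>0$ only say that noise is present. Without them both variances are zero.

## 4 Theoretical Results for Kernel Approximation

Throughout this section the outer kernel is $k(u,v)=g_t(u-v)$. We begin with the linear case, which is not needed for the main theorem but suggests its proof.

### 4.1 Linear Kernel

**Theorem 2** ([9, Theorem 3]). *In the setup of Section 3, let $k_{\mathcal H}(u,v)=u^Tv$. Then $x_e^Tz_e$ and $\left(\frac{t+\lambda^2}{\lambda^2}\right)^2k_F(x_e,z_e)$ both have mean $\bar x^T\bar z$. When $\lambda>\sigma$, the second has strictly smaller variance.*

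The proof is in Appendix A.1. Noise enters the linear kernel as an additive term, and the Fredholm kernel multiplies that term by a number below one. We will now see that noise enters the Gaussian kernel as a factor, and the Fredholm kernel raises that factor to a power below one.

### 4.2 Gaussian Kernel

**Theorem 3** (the main theorem, [9, Theorem 4]). *In the setup of Section 3, let $k^{\rm target}_{\mathcal H}(u,v)=g_r(u-v)$ with $r>0$. There is a unique $t>0$ with*

$$\frac{t(t+\lambda^2)(t+3\lambda^2)}{\lambda^4}=r. \tag{3}$$

*Let $k_F$ be the Fredholm kernel with $k(u,v)=k_{\mathcal H}(u,v)=g_t(u-v)$. There are constants $c_1,c_2>0$, independent of $\bar x$ and $\bar z$, such that*

$$\mathbb{E}\big(c_1^{-1}k^{\rm target}_{\mathcal H}(x_e,z_e)\big)=\mathbb{E}\big(c_2^{-1}k_F(x_e,z_e)\big)=k^{\rm target}_{\mathcal H}(\bar x,\bar z).$$

*If $\lambda>\sigma$, then also*

$$\mathrm{Var}\big(c_2^{-1}k_F(x_e,z_e)\big)<\mathrm{Var}\big(c_1^{-1}k^{\rm target}_{\mathcal H}(x_e,z_e)\big).$$

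**Remark.** Eqn 3 says that $\rho(\lambda^2)=r$. The Fredholm kernel therefore has the target width in the signal directions, and only the noise directions need to be compared.

*Proof.* The left side of Eqn 3 increases continuously from $0$ to $\infty$, so $t$ exists and is unique. Put

$$K=g_r(\bar x-\bar z),\qquad W=g_r(\varepsilon_x-\varepsilon_z),\qquad \theta=\frac{\rho(\lambda^2)}{\rho(\sigma^2)}.$$

Here $K>0$ is the value to be estimated, and $W$ is a non-constant random variable in $(0,1]$. Since $g_{\rho(\lambda^2)}=g_r$ and $g_{\rho(\sigma^2)}=g_r^{\,\theta}$, orthogonality of the two subspaces and Proposition 1 give

$$k^{\rm target}_{\mathcal H}(x_e,z_e)=K\,W,\qquad k_F(x_e,z_e)=C\,K\,W^\theta. \tag{4}$$

Take $c_1=\mathbb{E}(W)$ and $c_2=C\,\mathbb{E}(W^\theta)$. The two estimators become $KA$ and $KB$, where

$$A=\frac{W}{\mathbb{E}(W)},\qquad B=\frac{W^\theta}{\mathbb{E}(W^\theta)}.$$

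Both $A$ and $B$ have mean $1$, so both estimators are unbiased.

Now let $\lambda>\sigma$. Then $0<\theta<1$, because $\rho$ is strictly decreasing. The variable $B$ is a positive constant times $A^\theta$. Writing that constant as $b^{1-\theta}$ with $b>0$, we have

$$B=b^{1-\theta}A^\theta .$$

Thus $B$ lies strictly between $A$ and $b$, except when $A=B=b$. Since $A$ is not constant, $A\ne b$ with positive probability. Therefore

$$\mathrm{Var}(B)=\mathbb{E}\big((B-b)^2\big)-(1-b)^2<\mathbb{E}\big((A-b)^2\big)-(1-b)^2=\mathrm{Var}(A).$$

Multiplying by $K^2$ completes the proof. $\square$

### 4.3 Other Noise Distributions and Losses

The proof used the distribution of $\varepsilon_x$ and $\varepsilon_z$ only to know that $W$ is not constant. This leads to the following extension, proved in Appendix A.2.

**Corollary 4.** *Keep $p$ and the kernels of Theorem 3. Let $\varepsilon_x,\varepsilon_z$ take values in the noise subspace and have any joint distribution, not depending on $\bar x,\bar z$, for which $\|\varepsilon_x-\varepsilon_z\|$ is not almost surely constant. Then the conclusions of Theorem 3 hold. Moreover, if $\lambda>\sigma$, every convex $\varphi:\mathbb{R}\to\mathbb{R}$ satisfies*

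$$\mathbb{E}\,\varphi\big(c_2^{-1}k_F(x_e,z_e)\big)\le\mathbb{E}\,\varphi\big(c_1^{-1}k^{\rm target}_{\mathcal H}(x_e,z_e)\big).$$

*If $\lambda=\sigma$, the two estimators coincide. If $\lambda<\sigma$, both this inequality and the strict variance inequality are reversed.*

**Remark.** The unlabeled distribution $p$ is still Gaussian in Corollary 4, and $c_1,c_2$ depend on the distribution of the noise. For Gaussian noise, Appendix A.3 recovers the explicit constants and variances found in [9], although Theorem 3 does not need them.

## A Proofs of the Additional Results

### A.1 Proof for Theorem 2

*Proof.* By Eqn 1 and independence, $k_F(x,z)=\mathbb{E}(U)^T\mathbb{E}(V)$. By Eqn 2, $\mathbb{E}(U)$ is obtained from $x$ by multiplying the signal coordinates by $a_\lambda=\lambda^2/(\lambda^2+t)$ and the noise coordinates by $a_\sigma=\sigma^2/(\sigma^2+t)$. The same holds for $\mathbb{E}(V)$ and $z$. Hence

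$$x_e^Tz_e=\bar x^T\bar z+\varepsilon_x^T\varepsilon_z,\qquad a_\lambda^{-2}k_F(x_e,z_e)=\bar x^T\bar z+(a_\sigma/a_\lambda)^2\,\varepsilon_x^T\varepsilon_z .$$

The term $\varepsilon_x^T\varepsilon_z$ has mean $0$ and variance $(D-d)\sigma^4>0$, and $a_\sigma<a_\lambda$ when $\lambda>\sigma$. $\square$

This is essentially the argument given in [9].

### A.2 Proof for Corollary 4

*Proof.* Eqn 4 holds for every value of the noise, and $W$ is still a non-constant variable in $(0,1]$. So the proof of Theorem 3 applies unchanged.

Let $\lambda>\sigma$, and let $\ell$ be a supporting line of $y\mapsto\varphi(Ky)$ at $y=b$. The function $\psi(y)=\varphi(Ky)-\ell(y)$ is convex and has its minimum at $b$. Since $B$ lies between $A$ and $b$, we have $\psi(B)\le\psi(A)$. Taking expectations and using $\mathbb{E}\,\ell(A)=\ell(1)=\mathbb{E}\,\ell(B)$ gives $\mathbb{E}\,\varphi(KB)\le\mathbb{E}\,\varphi(KA)$. These expectations are finite because $A$ and $B$ are bounded.

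If $\lambda=\sigma$, then $\theta=1$ and $A=B$. If $\lambda<\sigma$, then $A$ is a positive constant times $B^{1/\theta}$ with $0<1/\theta<1$, so both arguments apply with $A$ and $B$ exchanged. $\square$

### A.3 Explicit Constants for Gaussian Noise

The proof of Proposition 1 gives

$$C=\left(\frac{t+\lambda^2}{t+3\lambda^2}\right)^{d/2}\left(\frac{t+\sigma^2}{t+3\sigma^2}\right)^{(D-d)/2}.$$

For $\xi\sim N(0,2\sigma^2)$, the convolution step in that proof gives $\mathbb{E}\,g_s(\xi)=\sqrt{s/(s+2\sigma^2)}$. Applying this with $s=r/\alpha$ in each noise coordinate, we get for every $\alpha>0$

$$M(\alpha):=\mathbb{E}(W^\alpha)=\left(1+\frac{2\alpha\sigma^2}{r}\right)^{-(D-d)/2}.$$

Thus $c_1=M(1)$ and $c_2=C\,M(\theta)$. The variances of the two estimators are

$$K^2\left(\frac{M(2\alpha)}{M(\alpha)^2}-1\right),$$

with $\alpha=1$ for the target kernel and $\alpha=\theta$ for the Fredholm kernel. These agree with Lemmas 10 and 11 in the full version of [9].
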